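# The limits of the invisible hand under adaptive expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabbri, Fiaschi and Ricci show that firms moving along a circle of sectors towards higher current profits lead a competitive economy to its efficient allocation. They conjecture that adaptive expectations would leave the long run largely unchanged. We study forecasts that are weighted averages of current and past profits. If current profits have weight at least one half, every uniformly regular path on which consumption settles converges to the efficient allocation. For any smaller positive weight, and with uniform productivity, a suitable distribution of the remaining weight sustains a rotating wave of firms on which consumption stays at any prescribed fraction of its maximum. When current profits have positive weight and past weights decline with the lag, inefficient aggregate steady states are absent from all economies if and only if the cosine transform of the weights is non-negative. Exponential smoothing has no such states. Yet, with uniform productivity and a labour share or an elasticity of substitution of at least one half, arbitrarily close declining weights can produce any loss.

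## 1. Introduction

Since the early work on the cobweb, economists have asked whether the stability of competitive equilibrium depends on how agents forecast. The classical answers were reassuring. Adaptive expectations enlarge the stability region of a single market (Nerlove, 1958) and preserve the stability of many markets under gross substitutability (Arrow and Nerlove, 1958). Cycles were later found in nonlinear single-market models (Bélair and Mackey, 1989; Hommes, 1994).

In the theory of Sonnenschein (1982) and Artzner et al. (1986), markets always clear and it is the distribution of firms across sectors that adjusts. Fabbri, Fiaschi and Ricci (2025), henceforth FFR, show that in a CES economy this adjustment is a Wasserstein gradient flow of log consumption. From every smooth positive initial distribution the economy converges to the allocation that maximizes consumption. Their firms have static expectations. In their concluding section, FFR conjecture that adaptive forecasts of sectoral profits would alter the transition while largely preserving the main features of the long-run equilibrium.

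We examine this conjecture when the forecast is a weighted average of current and past profits (Section 2). The rest point of the economy is the same for every such rule, so in this narrow sense the conjecture holds. Global stability and long-run efficiency can fail. The aggregates may come to rest while firms keep circling the product space in pursuit of profits that have already disappeared. We call any perpetual solution with constant consumption an *aggregate steady state*, and obtain three results.

1. **A threshold at one half.** If current profits have weight $\alpha\ge 1/2$, the efficient allocation is the only aggregate steady state, in every economy (Theorem 3.2 and Corollary 3.5). If $0<\alpha<1/2$ and productivity is uniform, every consumption level strictly between zero and the maximum occurs in an aggregate steady state of some rule with that weight. The memory of the rule can be as short as we wish (Theorem 4.1).

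2. **An exact criterion.** Suppose that $\alpha>0$ and that past weights decline with the lag. Then all aggregate steady states of all economies are efficient if and only if the cosine transform of the weights is non-negative (Theorem 3.4). For a mixture of current profits and a moving average, this means $\alpha\ge0.1784\ldots$

3. **The fragility of exponential smoothing.** The rule of Cagan (1956) and Nerlove (1958) has no inefficient aggregate steady state. However, with uniform productivity and under a parameter restriction met by FFR's calibration, arbitrarily close rules with declining weights support every level of inefficiency (Theorem 4.2).

The efficiency results rest on an aggregate functional, different from consumption, whose rate of change is compatible with averaging over time. The inefficiency results are exact smooth solutions of the nonlinear model. Earlier work is discussed next to the results to which it is closest.

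Section 2 sets out the model. Section 3 identifies rules that preserve long-run efficiency, and Section 4 measures the possible loss under other rules. Section 5 concludes. All proofs are in Appendix A.

## 2. The model

We keep FFR's economy and change only the way firms forecast.

### 2.1. The short-run competitive equilibrium

Sectors are the points $x$ of a circle $S$ of length $n$. Preferences are CES with elasticity $\sigma>0$, $\sigma\neq1$. One unit of labour moves freely across sectors. A firm in sector $x$ that employs $l$ workers produces $A(x)l^\beta$, where $0<\beta<1$ and $A\in C^2(S)$ is strictly positive. Firms have a density $\mu$ of unit mass, and nominal income is normalized to one. Put

$$
\rho=\sigma(1-\beta)+\beta,\qquad m=1-\frac1\rho,\qquad 
\omega=\frac{A^{\sigma-1}}{\int_S A^{\sigma-1}},\qquad 
X^{EQ}=\Big(\int_S A^{\sigma-1}\Big)^{\frac1{\sigma-1}}.
$$

Thus $\rho\ne1$, $m<1$, and $m$ has the sign of $\sigma-1$. By Proposition 2.1 of FFR, profits per firm and aggregate consumption are

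$$
\pi=(1-\beta)\frac{h^{-1/\rho}}{H},\qquad X=X^{EQ}H^{\frac{\rho}{\sigma-1}},
\qquad\text{where}\quad h=\frac\mu\omega,\quad H=\int_S\omega h^m. \tag{1}
$$

(In the expression $2\pi$, and only there, $\pi$ is the usual constant.) It follows that

$$
h=\frac{\pi^{-\rho}}{\int_S\omega\pi^{-\rho}},\qquad \int_S\pi\mu=1-\beta. \tag{2}
$$

By Jensen's inequality $X\le X^{EQ}$, with equality only at $\mu=\omega$. The density $\omega$ is the efficient allocation, which FFR denote by $\mu^{EQ}$.

### 2.2. The dynamics of firms with adaptive expectations

A *rule* is a probability measure $k=\alpha\delta_0+a(s)\,ds$ on $[0,\infty)$ such that $\int e^{cs}k(ds)<\infty$ for some $c>0$. The profit forecast for sector $x$ is

$$
\pi^e(t,x)=(k*\pi)(t,x)=\alpha\,\pi(t,x)+\int_0^\infty a(s)\,\pi(t-s,x)\,ds .
$$

The rule has *declining weights* if $a$ is non-increasing. Static expectations correspond to $\alpha=1$. Exponential smoothing has $\alpha=0$ and $a(s)=e^{-s/T}/T$. The moving average has $\alpha=0$ and $a=\mathbf 1_{[0,T]}/T$. We write

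$$
\hat k(z)=\int e^{-zs}\,k(ds),\qquad C(\xi)=\operatorname{Re}\hat k(i\xi)=\int\cos(\xi s)\,k(ds).
$$

Each firm chooses its velocity $v$ to maximize $v\,\pi^e_x-\chi v^2/2$, where $\chi>0$ measures reallocation costs and subscripts $t,x$ denote derivatives. Conservation of the mass of firms gives

$$
\mu_t=-\frac1\chi\,(\mu\,\pi^e_x)_x. \tag{3}
$$

For $\alpha=1$ this is FFR's equation.

A *path* is a continuous positive function $\mu$ on $\mathbb R\times S$, of unit mass at each date, with two properties:

- the functions $\mu$, $1/\mu$, $\mu_x$, $\mu_{xx}$ are bounded on $(-\infty,t_1]\times S$ for every $t_1$;
- equation (3) holds for $t>0$.

Derivatives are understood in the weak sense, and the values for $t\le0$ are the history of the economy. A path is *uniformly regular* if the bounds do not depend on $t_1$.

### 2.3. Aggregate steady states

An *aggregate steady state* is a uniformly regular path that satisfies (3) for all $t\in\mathbb R$ and has constant consumption. The price index $1/X$, the real wage $\beta X$ and real profits $(1-\beta)X$ are then constant too.

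If $\mu$ itself is constant in time, then $\pi^e=\pi$. Multiplying (3) by $\pi$ and integrating gives $\pi_x=0$, so $\mu=\omega$. An inefficient aggregate steady state must therefore involve perpetual reallocation.

The simplest candidates rotate at constant speed. Let $\langle\cdot\rangle$ denote the mean of a $2\pi$-periodic function. For a positive periodic $\Phi$ and $\xi>0$, define

$$
\lambda(\Phi)=(1-\beta)\frac{\langle\Phi^{-\rho}\rangle}{\langle\Phi^{1-\rho}\rangle},\qquad
\mathcal E(\Phi)=\Big\langle\Big(\frac{\Phi^{-\rho}}{\langle\Phi^{-\rho}\rangle}\Big)^{m}\Big\rangle^{\frac\rho{\sigma-1}},\qquad
D_\xi\Phi(\theta)=\int\Phi'(\theta-\xi s)\,k(ds).
$$

**Proposition 2.1 (Rotating waves).** *Let $A$ be constant, let $N\ge1$ be an integer, and put $q=2\pi N/n$. Suppose that a smooth, positive, non-constant, $2\pi$-periodic function $\Phi$ satisfies*

$$
D_\xi\Phi=\frac{\chi\xi}{q^2\lambda(\Phi)}\Big(\frac{\Phi^\rho}{\langle\Phi^\rho\rangle}-1\Big). \tag{4}
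$$

*Then $\mu(t,x)=\Phi(\xi t-qx)^{-\rho}/(n\langle\Phi^{-\rho}\rangle)$ is an aggregate steady state, with*

$$
\pi(t,x)=\lambda(\Phi)\,\Phi(\xi t-qx),\qquad X=\mathcal E(\Phi)\,X^{EQ}<X^{EQ}.
$$

*Proof.* See Appendix A. ∎

We call this solution a *rotating wave* with profile $\Phi$. Along it, even the cross-sectional distribution of profit rates is constant over time.

## 3. Emergent macro properties

This section gives conditions on the rule under which the long run is efficient, and shows that they are exact for declining weights with $\alpha>0$.

### 3.1. A second aggregate functional

Along a path, FFR's potential satisfies

$$
\frac{d}{dt}\log X=\frac1\chi\int_S\mu\,\pi_x\,\pi^e_x .
$$

With memory, the product $\pi_x\pi_x^e$ has no sign. The condition $C\ge0$ controls its integral over time, but the time-varying weight $\mu$ prevents us from using this. A different aggregate has a fixed spatial weight.

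**Proposition 3.1 (The dissipation identity).** *Let $Q=\int_S\omega h^{-1/\rho}$. Then $Q\ge1$, with equality only at $\mu=\omega$. Wherever (3) holds,*

$$
\frac{dQ}{dt}=-c_0\,H\int_S\omega\,\pi_x\,\pi^e_x,\qquad c_0=\frac{1+\rho}{\rho\chi(1-\beta)}. \tag{5}
$$

*Proof.* See Appendix A. ∎

Up to the factor $H/(1-\beta)$, the functional $Q$ is the average of current profit rates, with sectors weighted by their efficient size.

### 3.2. The long-run competitive equilibrium

**Theorem 3.2 (The efficiency of aggregate steady states).** *Suppose that $C\ge0$, that the set $Z=\{\xi\in\mathbb R:C(\xi)=0\}$ is finite, and that $\hat k(i\xi)\neq0$ for $\xi\in Z$. (All three conditions hold if $C>0$.) Then, in every economy:*

*(a) $\omega$ is the only aggregate steady state;*

*(b) every uniformly regular path along which $X(t)$ has a limit satisfies $\mu(t)\to\omega$ in $C^1(S)$.*

*Proof.* See Appendix A. ∎

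When $C$ is bounded away from zero, uniform regularity can be dropped and the assumption on consumption can be weakened.

**Proposition 3.3 (The absence of moderate fluctuations).** *Suppose that $C\ge\delta$ for some $\delta\in(0,1)$. If a path satisfies*

$$
\limsup_{t\to\infty}X(t)<\Big(\frac{1+\delta}{1-\delta}\Big)^{\frac{\rho}{|\sigma-1|}}\liminf_{t\to\infty}X(t),
$$

*then $\mu(t)\to\omega$ in $L^1(S)$ and $X(t)\to X^{EQ}$.*

*Proof.* See Appendix A. ∎

For example, $\alpha=3/4$ implies $C\ge1/2$. At FFR's calibration, $\beta=0.86$ and $\sigma=1.3144$, a path can then avoid the efficient allocation only if consumption tends to zero or keeps swinging by a factor of more than 38.

These arguments draw on the frequency-domain theory of Volterra equations (Halanay, 1965; Nohel and Shea, 1976; Gripenberg et al., 1990). The idea of locating the frequencies of limit solutions in the zero set of $C$ comes from Staffans (1976). Fox and Shamma (2013) use related passivity arguments for population games with smoothed payoffs. For an equation $\dot y=k*\nabla F(y)$ in a Hilbert space, the classical theory takes $F$ itself as the energy. The additional steps here are the replacement of $\log X$ by $Q$, and the exclusion of oscillations at the zeros of $C$, which uses $\sigma\ne1$.

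### 3.3. Rules with declining weights

Let $\mathcal Lf=-(\omega(f/\omega)_x)_x$, with eigenvalues $0=\kappa_1<\kappa_2\le\cdots$ and eigenfunctions $\phi_l$, as in Appendix A.1 of FFR. By (1), a perturbation $f$ of $\omega$ with zero mass changes profits by $-(1-\beta)f/(\rho\omega)$ to first order. The linearization of (3) is therefore $f_t=-\frac{1-\beta}{\chi\rho}\mathcal L(k*f)$. It has the solution $e^{zt}\phi_l$, $l\geq2$, exactly when

$$
z+\frac{(1-\beta)\kappa_l}{\chi\rho}\,\hat k(z)=0. \tag{6}
$$

We call such a solution a *growing mode* if $\operatorname{Re}z>0$.

**Theorem 3.4 (The characterization of efficient rules).** *Fix $\beta$, $\sigma$ and $n$. For a rule with $\alpha>0$ and declining weights, the following are equivalent:*

*(i) $C(\xi)\ge0$ for all $\xi$;*

*(ii) for all $A$ and $\chi$, the only aggregate steady state is $\omega$;*

*(iii) for all $A$ and $\chi$, there is no growing mode.*

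*If (i) holds, Theorem 3.2 applies. If (i) fails, the economy with constant $A$ has a rotating wave for an unbounded set of values of $\chi$, and for every $A$ there is a growing mode for all sufficiently large $\chi$.*

*Proof.* See Appendix A. ∎

Let $c_*=-\min_{y>0}(\sin y)/y=0.2172\ldots$ and $\alpha_*=c_*/(1+c_*)=0.1784\ldots$

**Corollary 3.5 (Common forecasting rules).** *The conclusions of Theorem 3.2 hold for:*

*(a) every rule with $\alpha\ge1/2$;*

*(b) exponential smoothing;*

*(c) every rule with declining weights and $\alpha\ge\alpha_*$.*

*If $0<\alpha<\alpha_*$ and $a=(1-\alpha)\mathbf 1_{[0,T]}/T$, then (i)–(iii) of Theorem 3.4 fail, for every $T>0$.*

*Proof.* See Appendix A. ∎

The closest results on equations like (3) come from ecology. Shi et al. (2020) combine linear diffusion with a drift along the gradient of a lagged density. They find that local stability is decided by which of the two terms is stronger, whatever the lag. This is a linear counterpart of the threshold one half. Shi et al. (2021), Song et al. (2021) and Liang et al. (2026) study local bifurcations for particular lag distributions. Theorem 3.4 covers a whole class of lag distributions, and its efficiency statement holds at any distance from equilibrium and for any productivity profile.

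## 4. The size of the long-run loss

The waves found in the proof of Theorem 3.4 have small amplitude. One might hope that the conjecture survives approximately, with a loss that is small when memory is short or the rule is close to an efficient one. This section shows that no such bound exists.

### 4.1. The weight of current profits

**Theorem 4.1 (Arbitrary long-run outcomes).** *Let $A$ be constant, and fix any $\beta,\sigma,\chi,n$ and any $T>0$.*

*(a) For every $\alpha\in(0,1/2)$ and $\ell\in(0,1)$, there is a rule with weight $\alpha$ on current profits that has a rotating wave with $X=\ell X^{EQ}$. Its density $a$ is smooth and positive on $[0,T]$ and zero elsewhere.*

*(b) For every positive continuous $2\pi$-periodic $\Phi_0$ and every $\varepsilon>0$, some rule within $\varepsilon$ in total variation of the moving average over $[0,T]$ has a rotating wave whose profile satisfies $\|\Phi-\Phi_0\|_\infty<\varepsilon$.*

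*Proof.* See Appendix A. ∎

Together with Corollary 3.5, part (a) determines the worst case exactly. In every economy with constant $A$, the infimum of $X/X^{EQ}$ over all rules with weight $\alpha$ and all their aggregate steady states is

$$
\begin{cases}1&\text{if }\alpha\ge1/2,\\ 0&\text{if }0<\alpha<1/2.\end{cases}
$$

The mechanism is cancellation. If a sector that is profitable today was unprofitable half a cycle ago, the forecast can be almost flat while actual profits are very unequal. For this to happen the past must weigh at least as much as the present. The small remaining slope of the forecast keeps the pattern moving. The proof only requires $\chi n^2/(TN^2)$ to be small, so one can take $N=1$ when memory is long or reallocation is cheap.

Part (b) shows that, near the moving average, the theory places essentially no restriction on the long-run pattern of relative profit rates.

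### 4.2. The fragility of exponential smoothing

The weights in Theorem 4.1 need not decline with the lag. Requiring them to decline does not restore a bound.

**Theorem 4.2 (Arbitrary losses with declining weights).** *Let $A$ be constant and suppose that $\rho\ge1/2$. Let $k_0$ be any rule with $\alpha=0$ and declining weights, such as exponential smoothing. For every $\ell\in(0,1)$ and $\varepsilon>0$, some rule with $\alpha=0$ and declining weights, within $\varepsilon$ of $k_0$ in total variation, has a rotating wave with $X=\ell X^{EQ}$.*

*Proof.* See Appendix A. ∎

The restriction $\rho\ge1/2$ holds whenever $\beta\ge1/2$ or $\sigma\ge1/2$. Under exponential smoothing, $C(\xi)=1/(1+T^2\xi^2)$ is positive but vanishes at high frequencies. With a continuum of sectors, sufficiently fine patterns can exploit a very small change in the weights.

## 5. Conclusions

FFR's efficiency result extends to aggregate steady states under any rule that gives current profits at least half of the weight, and no smaller share guarantees any positive level of consumption. For declining weights with $\alpha>0$, the exact condition is that the cosine transform of the weights be non-negative. Exponential smoothing is efficient in this sense, but with no margin of safety when productivity is uniform and $\rho\ge1/2$.

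Several questions remain open. Our convergence statements concern paths that exist for all time, and we have not proved existence from an arbitrary history. When $C\ge0$, we have not excluded permanent swings in consumption beyond those covered by Proposition 3.3. The obstacle is the factor $H$ in (5). The rules in Section 4 depend on the economy and on the target level $\ell$. Finally, the waves disprove global convergence, but we have not shown that they attract nearby paths.

## Appendix A. Proofs

Throughout, $M$ denotes a finite constant that may change from line to line.

### A.1. Proofs of the basic identities and the efficiency results

**Proof of Proposition 2.1.** Put $\theta=\xi t-qx$ and $\lambda=\lambda(\Phi)$. Here $\omega=1/n$ and $h=\Phi^{-\rho}/\langle\Phi^{-\rho}\rangle$, so (1) gives the stated $\pi$ and $X$. Moreover $\pi^e_x=-\lambda qD_\xi\Phi$, and hence

$$
\mu_t+\frac1\chi(\mu\pi^e_x)_x=\frac{\xi}{n}\,\frac{d}{d\theta}\Big[h\Big(1+\frac{\lambda q^2}{\chi\xi}D_\xi\Phi\Big)\Big].
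$$

By (4) the bracket equals $h\Phi^\rho/\langle\Phi^\rho\rangle$, which is constant. Finally, $X<X^{EQ}$ because $h\not\equiv1$. ∎

**Proof of Proposition 3.1.** The first claim is Jensen's inequality. Write $\Delta f=(\omega f_x)_x/\omega$ and $R=h^{-1/\rho}$. Where (3) holds, $\mu$ is locally Lipschitz and $\chi h_t=-h_x\pi^e_x-h\Delta\pi^e$ almost everywhere. The chain rule gives

$$
\chi R_t=\frac1\rho R\,\Delta\pi^e-R_x\pi^e_x. \tag{7}
$$

Multiplying by $\omega$ and integrating by parts, we obtain $\chi\,dQ/dt=-(1+1/\rho)\int_S\omega R_x\pi^e_x$. Since $R=H\pi/(1-\beta)$, this is (5). ∎

In the next two proofs, $(f,g)=\int_S\omega fg$ and $\mathcal F$ is the Fourier transform in time. For a real square-integrable $g$ on $\mathbb R\times S$, Plancherel's theorem gives

$$
\int_{\mathbb R}(g,k*g)\,dt=\frac1{2\pi}\int_{\mathbb R}C(\xi)\int_S\omega\,|\mathcal Fg(\xi,x)|^2\,dx\,d\xi. \tag{8}
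$$

**Proof of Theorem 3.2.**

*Step 1: limits of translates.* Let $\mu$ be uniformly regular and let $t_l\to+\infty$. By (3), $\mu_t$ is bounded for $t>0$, and $\mu_{xx}$ is bounded by assumption. By the Arzelà–Ascoli theorem and interpolation, a subsequence of $\mu(\cdot+t_l,\cdot)$ converges in $C^1(S)$, locally uniformly in time. So do the corresponding profits and, by dominated convergence, the forecasts. The limit obeys the same bounds and solves (3) on all of $\mathbb R\times S$. If $X(t)$ converges, the limit is an aggregate steady state with consumption $\lim X(t)$. Hence (a) implies (b).

*Step 2: limits contain finitely many frequencies.* Let $\mu$ be an aggregate steady state and put $g=\pi_x$. Since $H$ is constant and $Q$ is bounded, (5) shows that $\int_{-L}^L(g,k*g)\,dt$ is bounded in $L$. Let $g_L=g\,\mathbf 1_{\{|t|\le L\}}$. Replacing $g$ by $g_L$ changes this integral by at most $\|g\|_\infty^2\int s\,k(ds)$. Thus (8), evaluated at $g_L$, is bounded in $L$.

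Let $\psi$ be a Schwartz function of time whose Fourier transform has compact support disjoint from $Z$. Then $|\mathcal F\psi|^2\le MC$, so $\psi*g_L$ is bounded in $L^2(\mathbb R\times S)$. By Fatou's lemma, $\psi*g\in L^2(\mathbb R\times S)$.

Let $\tilde\mu$ be a limit of translates of $\mu$. It is an aggregate steady state with the same consumption, so it suffices to prove that $\tilde\mu=\omega$. The translates of $\psi*g$ tend to zero in $L^2_{\rm loc}$, so $\psi*\tilde\pi_x=0$ for every such $\psi$. For each $x$, the Fourier transform of the bounded function $\tilde\pi_x(\cdot,x)$ is therefore supported in the finite set $Z$. This function is thus a linear combination of the $e^{i\zeta t}$, $\zeta\in Z$.

We now drop the tildes. By (5), the derivative of $\int_S\omega\pi=(1-\beta)Q/H$ is a trigonometric polynomial in $t$. Being bounded, $\int_S\omega\pi$ is one too. Consequently $\pi$ is a finite sum

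$$
\pi(t,x)=\sum_\zeta f_\zeta(x)e^{i\zeta t},
$$

where $f_{-\zeta}=\overline{f_\zeta}$ and $f_\zeta$ is constant unless $\zeta\in Z$. Each $f_\zeta$ is the time average of $\pi e^{-i\zeta t}$, so it has a bounded second derivative.

*Step 3: the highest frequency.* Suppose that some coefficient is non-constant, and let $\xi$ be the largest frequency at which this happens. Then $\xi\in Z$, and $\xi>0$ because $C(0)=1$. Let $\zeta\ge\xi$ be the largest frequency with $f_\zeta\not\equiv0$.

Since $H$ is constant, (7) holds with $\pi$ in place of $R$. Its left side has no term of frequency $\xi+\zeta$. On its right side this frequency arises only by pairing frequency $\zeta$ in $\pi$ with frequency $\xi$ in $\pi^e$. As $\hat k(i\xi)\neq0$, we obtain

$$
f_\zeta\,\Delta f_\xi=\rho\,f_\zeta'\,f_\xi'\qquad\text{almost everywhere}.
$$

If $\zeta>\xi$, then $f_\zeta$ is a non-zero constant. Hence $\Delta f_\xi=0$, so $f_\xi$ is constant, a contradiction.

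If $\zeta=\xi$, regard $f=f_\xi$ as a periodic function of $y\in\mathbb R$, where $dy=dx/\omega$. The equation becomes $ff_{yy}=\rho f_y^2$. Take a point where $|f|$ is maximal, and let $I$ be the largest open interval around it on which $f\ne0$. A continuous branch of $f^{1-\rho}$ on $I$ has zero second derivative, so it equals $b_0+b_1y$ for some $b_0,b_1\in\mathbb C$. Thus

$$
|f|^{2(1-\rho)}=|b_0+b_1y|^2\qquad\text{on }I.
$$

If $\rho<1$, the right side has an interior maximum, which forces $b_1=0$. If $\rho>1$, the formula prevents $f$ from tending to zero at a finite endpoint. Then $I=\mathbb R$, and periodicity forces $b_1=0$. In both cases $f$ is a non-zero constant on $I$, hence on $\mathbb R$. This is again a contradiction.

Therefore $\pi_x=0$, and (2) shows that the limit is $\omega$. ∎

**Proof of Proposition 3.3.** By (1) and the hypothesis, there are $t_0>0$, $\bar H>0$ and $\delta'<\delta$ such that $|H(t)-\bar H|\le\delta'\bar H$ for $t\ge t_0$. Let $\|\cdot\|$ be the norm of $L^2((t_0,\infty)\times S,\omega\,dt\,dx)$. For $t_1>t_0$, put $g=\pi_x\mathbf 1_{\{t_0\le t\le t_1\}}$.

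On $[t_0,t_1]$ we have $\pi^e_x=k*g+f$, where $f$ is the contribution of dates before $t_0$. The function $f$ does not depend on $t_1$, and $|f(t,x)|\le M\,k((t-t_0,\infty))$, so $\|f\|<\infty$. By (5), (8) and $\|k*g\|\le\|g\|$,

$$
\frac{Q(t_0)}{c_0}\ge\int_{t_0}^{t_1}H\,(g,k*g+f)\,dt\ge\bar H\big[(\delta-\delta')\|g\|^2-2\|g\|\,\|f\|\big].
$$

Thus $\|g\|$ is bounded independently of $t_1$, so $\|\pi_x\|$ and $\|\pi^e_x\|$ are finite. By (5), $Q(t)$ has a limit.

Along some sequence of dates tending to infinity, $\pi_x\to0$ in $L^2(S)$. By (2), $\pi\to1-\beta$ and $h\to1$ uniformly along this sequence. The limit of $Q$ is therefore one. Now

$$
Q-1=\int_S\omega\Big(h^{-1/\rho}-1+\frac{h-1}\rho\Big),
$$

and the expression in parentheses is at least a positive multiple of $\min\{|h-1|,|h-1|^2\}$. Hence $\mu(t)\to\omega$ in $L^1(S)$. Since $-1/\rho<m<1$, the inequality between power means gives $Q^{-\rho}\le H^{1/m}\le1$. So $H\to1$ and $X\to X^{EQ}$. ∎

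### A.2. Proofs of the characterization

For periodic functions we write $\hat f_j=\langle fe^{-ij\theta}\rangle$. We use the Sobolev spaces $\mathsf H^s$ of real $2\pi$-periodic functions, with $\|f\|_s^2=\sum_j(1+j^2)^s|\hat f_j|^2$. Note that $\|f\|_\infty\le2\|f\|_1$. The operator $D_\xi$ multiplies the $j$-th coefficient by

$$
d_j(\xi)=ij\,\hat k(ij\xi)=j\big[\Sigma(j\xi)+iC(j\xi)\big],\qquad \Sigma(\xi)=\int\sin(\xi s)\,k(ds). \tag{9}
$$

**Proof of Theorem 3.4.**

*Step 1: (i) implies (ii) and (iii).* The function $C$ is real analytic and tends to $\alpha>0$ at infinity, so $Z$ is finite. Write $a(s)=\nu((s,\infty))$ almost everywhere, with $\nu$ a positive measure satisfying $\int s\,\nu(ds)=1-\alpha$. For $\xi>0$, Fubini's theorem gives

$$
C(\xi)=\alpha+\int\frac{\sin\xi s}{\xi}\,\nu(ds),\qquad \Sigma(\xi)=\int\frac{1-\cos\xi s}{\xi}\,\nu(ds)\ge0. \tag{10}
$$

If $\Sigma(\xi)=0$, then $\sin\xi s=0$ for $\nu$-almost every $s$, and $C(\xi)=\alpha$. Hence $\Sigma>0$ at every positive zero of $C$. In particular $\hat k(i\xi)\neq0$ on $Z$.

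Under (i), Theorem 3.2 therefore applies and gives (ii). Moreover, $\operatorname{Re}\hat k$ is bounded and harmonic in the right half-plane, with non-negative boundary values. It is thus non-negative there, and (6) has no root with $\operatorname{Re}z>0$. This gives (iii).

From now on, suppose that (i) fails. Let $\xi_0=\sup\{\xi>0:C(\xi)<0\}$. Choose a compact interval $I\subset(\xi_0/2,\infty)$, with $\xi_0$ in its interior, such that $C(j\xi)\ne0$ for all $j\ge1$ and $\xi\in I\setminus\{\xi_0\}$. This is possible because $Z$ is finite. For $\xi\in I$,

$$
C(\xi)\text{ has the sign of }\xi-\xi_0,\qquad C(j\xi)\ge0\quad\text{for }|j|\ge2. \tag{11}
$$

*Step 2: growing modes.* The function $\Gamma(z)=-z/\hat k(z)$ is analytic near $i\xi_0$, and

$$
\Gamma(i\xi)=\frac{\xi\,[\Sigma(\xi)-iC(\xi)]}{|\hat k(i\xi)|^2}.
$$

On a small right semicircle centred at $i\xi_0$, its real part is positive and its imaginary part has opposite signs at the two ends. So $\Gamma$ takes a positive real value at a point with $\operatorname{Re}z>0$. By the open mapping theorem, its values at such points cover an open interval of positive reals.

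The substitution $f=\sqrt\omega\,u$ turns $\mathcal L$ into $-u''+Vu$, where $V=(\sqrt\omega)''/\sqrt\omega$ is bounded. By the min–max principle, $\kappa_l=(2\pi\lfloor l/2\rfloor/n)^2+O(1)$, so $\kappa_{l+1}/\kappa_l\to1$. For every sufficiently large $\chi$, some $(1-\beta)\kappa_l/(\chi\rho)$ therefore lies in that interval. This gives a growing mode.

*Step 3: a regularized wave equation.* We look for $\gamma>0$, $\xi\in I$ and a non-constant positive $\Phi$ such that

$$
\gamma D_\xi\Phi=\Phi^\rho-\langle\Phi^\rho\rangle. \tag{12}
$$

We use a degree argument, in the tradition of Alexander and Yorke (1978), so that no transversality or non-resonance assumption is needed.

For $\xi\in I$ and $\gamma>0$, the equality $\gamma d_j(\xi)=\rho$ requires $\xi=\xi_0$ and holds for only finitely many pairs $(j,\gamma)$. Choose $\Omega=I\times[\gamma_-,\gamma_+]$, with $\gamma_->0$, containing all the corresponding points $(\xi_0,\gamma)$ in its interior. Since $d_j(\xi)/(ij)\to\alpha$ uniformly on $I$, there is $c>0$ such that

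$$
|\gamma d_j(\xi)-\rho|\ge c\,(1+j^2)^{1/2}\qquad\text{for }(\xi,\gamma)\in\partial\Omega,\ j\neq0. \tag{13}
$$

For $\tau\in(0,1)$, let $D^\tau_\xi$ have multipliers $d^\tau_j=d_j+i\tau j\,\mathbf 1_{\{|j|\ge2\}}$. By (9) and (11), these satisfy (13) with the same $c$, and $|\operatorname{Im}d_j^\tau|\ge\tau|j|$ for $|j|\ge2$.

Let $\mathsf V\subset\mathsf H^1$ consist of the functions with frequencies $|j|\ge2$ only, and let $\Pi$ be the orthogonal projection onto it. For $u\in\mathsf V$ and $0<\varepsilon\le1/4$, put

$$
U=\cos\theta+u,\qquad \Phi=1+\varepsilon\frac{U}{\|U\|_1},\qquad G_\varepsilon(U)=\frac{\|U\|_1}{\varepsilon}\big(\Phi^\rho-\langle\Phi^\rho\rangle\big),
$$

and set $G_0(U)=\rho U$. Then $1/2\le\Phi\le3/2$, and $G_\varepsilon(U)$ is the mean-zero part of

$$
\rho\, U\int_0^1\big(1+s\varepsilon U/\|U\|_1\big)^{\rho-1}ds .
$$

Hence $G_\varepsilon(U)\in\mathsf H^1$ is continuous in $(\varepsilon,u)$ and bounded on bounded sets. Also $\|G_\varepsilon(U)-\rho U\|_0\le M_0\varepsilon\|U\|_1$, where $M_0$ depends only on $\rho$. Fix $\varepsilon_0\in(0,1/4]$ with $M_0\varepsilon_0<c$.

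The equation $\gamma D^\tau_\xi U=G_\varepsilon(U)$ is equivalent to the vanishing of

$$
\Psi_\varepsilon(u,\xi,\gamma)=\Big(u-(\gamma D^\tau_\xi)^{-1}\Pi G_\varepsilon(U),\ \ \gamma d_1(\xi)-2\,\widehat{G_\varepsilon(U)}_1\Big)\in\mathsf V\times\mathbb C .
$$

The inverse of $D^\tau_\xi$ on $\mathsf V$ gains one derivative. After identifying $\mathbb C$ with $\mathbb R^2$, the maps $\Psi_\varepsilon$ therefore form a homotopy of compact perturbations of the identity.

*Step 4: the degree.* Consider the set $\{\|u\|_1^2\le1/\tau\}\times\Omega$. We claim that $\Psi_\varepsilon$ has no zero on its boundary for $0\le\varepsilon\le\varepsilon_0$.

At a zero with $(\xi,\gamma)\in\partial\Omega$, (13) would give $c\|U\|_1\le M_0\varepsilon\|U\|_1$, which is impossible. At any zero, multiply the equation by $U'$ and take the mean. The right side vanishes, because $G_\varepsilon(U)U'$ is the derivative of a periodic function. This leaves

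$$
\frac12C(\xi)+\sum_{|j|\ge2}j^2\,[C(j\xi)+\tau]\,|\hat u_j|^2=0.
$$

By (11), $\|u\|_1^2\le5/(8\tau)$. This proves the claim, so the Leray–Schauder degree (Deimling, 1985, Chapter 2) does not depend on $\varepsilon\in[0,\varepsilon_0]$.

At $\varepsilon=0$ the first component is $u-\rho(\gamma D^\tau_\xi)^{-1}u$. It can be deformed linearly to $u$ without acquiring zeros other than $u=0$, since no $d_j^\tau$ with $|j|\ge2$ is real. The second component is $\gamma\Sigma(\xi)-\rho+i\gamma C(\xi)$. By (11), its linear deformation to $\gamma\Sigma(\xi_0)-\rho+i(\xi-\xi_0)$ vanishes only at the interior point $(\xi_0,\rho/\Sigma(\xi_0))$. The degree is thus $\pm1$, and $\Psi_{\varepsilon_0}$ has a zero.

*Step 5: removing the regularization.* For each $\tau$ we have found $(\xi,\gamma)\in\Omega$ and $\Phi_\tau\ge1/2$ solving (12) with $D^\tau_\xi$ in place of $D_\xi$. Moreover $\langle\Phi_\tau\rangle=1$ and $\|\Phi_\tau-1\|_1=\varepsilon_0$. The right side of the equation is bounded in $\mathsf H^1$, and $|d_j^\tau|\ge\alpha|j|/2$ for large $|j|$, uniformly in $\tau$ and $\xi$. So $\Phi_\tau$ is bounded in $\mathsf H^2$.

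Along a subsequence $\tau\to0$, the parameters converge and $\Phi_\tau$ converges in $\mathsf H^1$ to a solution $\Phi$ of (12). It is non-constant, since $\langle\Phi\rangle=1$ and $\|\Phi-1\|_1=\varepsilon_0$. Repeating the gain of one derivative shows that it is smooth. For every $N\ge1$, equation (12) is (4) with

$$
\chi=\frac{(2\pi N/n)^2\,\lambda(\Phi)\,\langle\Phi^\rho\rangle}{\gamma\xi}.
$$

Proposition 2.1 completes the proof. ∎

**Proof of Corollary 3.5.** If $1/2\le\alpha<1$, then $C(\xi)>\alpha-(1-\alpha)\ge0$, because $\cos\xi s>-1$ for almost every $s$. If $\alpha=1$, then $C=1$. Exponential smoothing has $C(\xi)=1/(1+T^2\xi^2)>0$. Theorem 3.2 applies in these cases.

For declining weights, (10) gives $C\ge\alpha-(1-\alpha)c_*$. For $a=(1-\alpha)\mathbf 1_{[0,T]}/T$ this bound is attained, since $C(\xi)=\alpha+(1-\alpha)\sin(\xi T)/(\xi T)$. The remaining claims follow from Theorem 3.4. ∎

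### A.3. Construction of the large waves

**Lemma A.1 (Concentration).** *Suppose that positive periodic functions $\Phi_l$ converge almost everywhere to a function that is positive almost everywhere, and that $\langle\Phi_l^{-\rho}\rangle\to\infty$. Then $\mathcal E(\Phi_l)\to0$.*

*Proof.* The functions $h_l=\Phi_l^{-\rho}/\langle\Phi_l^{-\rho}\rangle$ have mean one and tend to zero almost everywhere. If $\sigma>1$, then $0<m<1$ and $h_l^m$ is bounded in $L^{1/m}$. It is therefore uniformly integrable, and $\langle h_l^m\rangle\to0$. If $\sigma<1$, then $m<0$ and Fatou's lemma gives $\langle h_l^m\rangle\to\infty$. In both cases the claim follows on raising to the power $\rho/(\sigma-1)$. ∎

Given $T>0$ and $\alpha\in(0,1)$, put $\xi=2\pi/T$. A smooth positive periodic function $W$ with mean $1-\alpha$ defines the rule

$$
k_W=\alpha\delta_0+T^{-1}W(\xi s)\,\mathbf 1_{[0,T]}(s)\,ds,\qquad\text{for which}\quad \hat k_W(ij\xi)=\alpha+\hat W_j .
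$$

**Lemma A.2 (From flat forecasts to waves).** *Let $A$ be constant and let $J$ be a finite, non-empty, symmetric set of non-zero integers. Suppose that $\alpha+\hat W_j=0$ exactly when $j\in J$. Let $\Phi_c$, for $c$ in a compact interval, be a continuous family of positive trigonometric polynomials whose non-zero coefficients are exactly those in $J\cup\{0\}$.*

*Then, for all large $N$, there are smooth positive functions $\tilde\Phi_c$ and $\tilde W_c$, continuous in $c$, such that $\tilde\Phi_c$ is the profile of a rotating wave for the rule $k_{\tilde W_c}$. As $N\to\infty$, $\tilde\Phi_c\to\Phi_c$ and $\tilde W_c\to W$ uniformly in $\theta$ and $c$.*

*Proof.* Equation (4) reads $D_\xi\Phi=\eta\,\mathcal N(\Phi)$, where

$$
\eta=\frac{\chi\xi}{q^2},\qquad \mathcal N(\Phi)=\frac1{\lambda(\Phi)}\Big(\frac{\Phi^\rho}{\langle\Phi^\rho\rangle}-1\Big).
$$

Note that $\eta\to0$ as $N\to\infty$. Let $B$ multiply the $j$-th coefficient by $1/[ij(\alpha+\hat W_j)]$ if $j\notin J\cup\{0\}$, and by zero otherwise. Since $\hat W_j\to0$ and $\alpha>0$, the operator $B$ is bounded from $\mathsf H^s$ to $\mathsf H^{s+1}$.

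On $\mathsf H^1$-balls of a fixed small radius around the $\Phi_c$, the map $\mathcal N$ is bounded and Lipschitz into $\mathsf H^1$, uniformly in $c$. For small $\eta$, the contraction principle gives a solution of

$$
\tilde\Phi_c=\Phi_c+\eta\,B\mathcal N(\tilde\Phi_c)
$$

that is continuous in $c$ and satisfies $\|\tilde\Phi_c-\Phi_c\|_1\le M\eta$. It is smooth because $B$ gains a derivative. Its coefficients in $J$ are those of $\Phi_c$, so it is not constant. Set

$$
\tilde W_c=W+\eta\sum_{j\in J}\frac{\widehat{\mathcal N(\tilde\Phi_c)}_j}{ij\,\widehat{(\Phi_c)}_j}\,e^{ij\theta}.
$$

This function is real and has mean $1-\alpha$. It differs from $W$ by $O(\eta)$ uniformly, so it is positive for small $\eta$.

We check (4) for the rule $k_{\tilde W_c}$ one frequency at a time. For $j\in J$ it holds by the definition of $\tilde W_c$. For $j\notin J\cup\{0\}$ it is the fixed-point equation. For $j=0$ both sides vanish. ∎

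**Proof of Theorem 4.1.** (a) Choose an integer $d\ge1$ with $2d\rho\ge1$, and let

$$
\Phi_c(\theta)=c+\int_0^\theta\sin^{2d-1}y\,dy .
$$

This is a trigonometric polynomial whose set $J$ of non-zero frequencies consists of odd integers. The integral is positive except at multiples of $2\pi$, and is at most $\theta^{2d}$. Hence $\langle\Phi_c^{-\rho}\rangle\to\infty$ as $c\downarrow0$, and Lemma A.1 gives $\mathcal E(\Phi_c)\to0$. As $c\to\infty$, $\mathcal E(\Phi_c)\to1$. Fix $0<c_1<c_2$ with $\mathcal E(\Phi_{c_1})<\ell<\mathcal E(\Phi_{c_2})$.

For $0<r<1$, let

$$
W(\theta)=1-2\alpha+\alpha\sum_{j\in\mathbb Z}(-r)^{|j|}e^{ij\theta}-\alpha\sum_{j\in J}(1-r^{|j|})\,e^{ij\theta}.
$$

The first sum is a Poisson kernel and is positive. The second tends uniformly to zero as $r\to1$. Because $\alpha<1/2$, we can fix $r$ so that $W>0$. The mean of $W$ is $1-\alpha$. For $j\in J$ we have $\hat W_j=-\alpha$, and for the other $j\neq0$ we have $\hat W_j=\alpha(-r)^{|j|}\neq-\alpha$.

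Apply Lemma A.2 on $[c_1,c_2]$. For large $N$, we still have $\mathcal E(\tilde\Phi_{c_1})<\ell<\mathcal E(\tilde\Phi_{c_2})$. By continuity, $\mathcal E(\tilde\Phi_c)=\ell$ for some $c$.

(b) Approximate $\Phi_0$ within $\varepsilon/2$ by a positive non-constant trigonometric polynomial, and let $J$ be its set of non-zero frequencies. Put $W=1-\alpha-\alpha\sum_{j\in J}e^{ij\theta}$. For small $\alpha>0$, the function $W$ is positive and $k_W$ is within $\varepsilon/2$ of the moving average. Now apply Lemma A.2 to this single polynomial. ∎

**Proof of Theorem 4.2.** We first construct the profile from an ordinary differential equation, and then find weights that sustain it.

*Step 1: the profile.* For $\delta\ge0$ and $0<c<1$, consider

$$
-(\Phi-\delta\Phi^\rho)''=\Phi^\rho-1,\qquad \Phi(0)=c,\quad\Phi'(0)=0. \tag{14}
$$

For $\delta=0$, the energy $\frac12\Phi'^2+V(\Phi)$ is conserved, where $V(u)=u^{1+\rho}/(1+\rho)-u$. The function $V$ is strictly convex and $C^1$ on $[0,\infty)$, with its minimum at one. The solution is therefore periodic with minimum $c$. The same is true for $c=0$, when it vanishes once per period. Since $V'\neq0$ at both turning points, the quadrature

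$$
y=\int_c^{\Phi(y)}\big[2(V(c)-V(u))\big]^{-1/2}du
$$

shows that the period and the solution depend continuously on $c\in[0,1)$. We evaluate $\mathcal E$ after rescaling the period to $2\pi$.

As $c\to1$, $\Phi\to1$ uniformly and $\mathcal E(\Phi)\to1$. Since $\Phi''\le1$, we have $\Phi(y)\le c+y^2/2$. The assumption $\rho\ge1/2$ then gives $\langle\Phi^{-\rho}\rangle\to\infty$ as $c\to0$, so $\mathcal E(\Phi)\to0$ by Lemma A.1. Fix $0<c_1<c_2<1$ such that $\mathcal E<\ell$ at $c_1$ and $\mathcal E>\ell$ at $c_2$.

For $c\in[c_1,c_2]$ these solutions stay in a compact subset of $(0,\infty)$. There, (14) with small $\delta$ is a regular perturbation of the case $\delta=0$. The first positive zero of $\Phi'$ is simple, so it persists and depends continuously on $(c,\delta)$. Reflection about $0$ and about this zero shows that the solution remains periodic. By the intermediate value theorem, for some small $\delta>0$ and some $c$, the solution satisfies $\mathcal E(\Phi)=\ell$.

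Let $L$ be its period, rescale the period to $2\pi$, and put $b=L/(2\pi\sqrt\delta)$. Taking Fourier coefficients in (14) gives

$$
\langle\Phi^\rho\rangle=1,\qquad \delta\,\widehat{(\Phi^\rho)}_j=\frac{j^2}{b^2+j^2}\,\hat\Phi_j\quad(j\ne0). \tag{15}
$$

*Step 2: the weights.* On $[0,2\pi]$, the function

$$
F(\theta)=\frac{e^{-b\theta}-e^{-b(2\pi-\theta)}}{1-e^{-2\pi b}}
$$

decreases from $1$ to $-1$. Its coefficients are

$$
\hat F_j=\frac1{2\pi}\Big(\frac1{b+ij}-\frac1{b-ij}\Big)=\frac{-2ij}{2\pi(b^2+j^2)}.
$$

Let $a_0$ be the density of $k_0$. Let $\bar a$ be the step function obtained by averaging $a_0$ over the intervals $[lT,(l+1)T)$, $l\ge0$. Choose $T$ so small that $\int|\bar a-a_0|<\varepsilon/2$, and put $\xi=2\pi/T$. For $0<\eta\le\varepsilon'=\min\{\varepsilon/4,1\}$, define

$$
a(s)=(1-\varepsilon')\,\bar a(s)+\frac{\varepsilon'+\eta F(\xi s)}{T}\,\mathbf 1_{[0,T)}(s).
$$

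Both terms are non-negative and non-increasing on $[0,\infty)$. The function $a$ has unit mass and an exponential moment, and $\int|a-a_0|<\varepsilon$. Let $k=a(s)\,ds$.

For $j\neq0$, a function that is constant on each interval $[lT,(l+1)T)$ contributes nothing to $\hat k(ij\xi)$. Hence $\hat k(ij\xi)=\eta\hat F_j$. By (9) and (15),

$$
D_\xi\Phi=\frac{2\eta\delta}{2\pi}\,(\Phi^\rho-1).
$$

This is (4) when

$$
\eta=\frac{2\pi}{2\delta}\cdot\frac{\chi\xi}{q^2\lambda(\Phi)}.
$$

For large $N$ this value is at most $\varepsilon'$. Proposition 2.1 then gives a rotating wave with $X=\ell X^{EQ}$. ∎
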